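# Private Second Order Stationary Points with a Constrained Maximizer: The Condition Number Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) second-order stationary points (SOSP) of a nonconvex–strongly-concave minimax problem whose maximizer may touch the boundary of its feasible set. Existing guarantees require the value function to have a Lipschitz Hessian, a property that one active constraint can destroy. We show that a polynomial rate survives when the feasible set is a cube, but its exponent depends on the inner condition number $\kappa$. For every fixed primal dimension, the optimal accuracy from $n$ records is $(n\varepsilon)^{-\Theta(1/\sqrt\kappa)}$, in the worst case over the dual dimension. For arbitrary primal and dual dimensions $d_1,d_2$, we prove that $\exp(\kappa\,\mathrm{polylog}(d_1d_2\kappa/\alpha))/\varepsilon$ records give accuracy $\alpha$. The results are information-theoretic and cover both empirical and population objectives.

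## 1 Introduction

Adversarial training and robust learning minimize a value function $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. When $\Phi$ is nonconvex, a small gradient does not exclude a saddle point, so one also asks for a nearly positive semidefinite Hessian. Xu et al. (2026) introduced this goal under differential privacy. For empirical risk, they state the rate $\tilde O((\sqrt d/(n\varepsilon))^{2/3})$, where $d=\max\{d_1,d_2\}$.

Their curvature tolerance involves the Lipschitz constant $\rho_\Phi$ of $\nabla^2\Phi$. This constant is finite when the maximizer stays in the interior of $\mathcal Y$. However, a loss that is both Lipschitz and strongly concave forces $\mathcal Y$ to be bounded, and nothing keeps the maximizer off the boundary. When a constraint becomes active, $\nabla^2\Phi$ can jump. This does not affect first-order guarantees (Zhang et al., 2025). We ask:

> How many records are needed to certify curvature privately when the maximizer's constraints can be active?

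We study the cube, which is the feasible set of an $\ell_\infty$ adversary.

**Table 1.** Bounds on $n\varepsilon$ for accuracy $\alpha$ in empirical minimax problems. The first three rows suppress the dependence on $\kappa$.

| Work | Order | Assumes $\rho_\Phi<\infty$ | Bound |
|---|---|---|---|
| Zhang et al. (2025) | first | no | $\tilde O(\sqrt d/\alpha^{3/2})$ |
| Zhang et al. (2025) | first | no | $\Omega(\sqrt d/\alpha)$ |
| Xu et al. (2026) | second | yes | $\tilde O(\sqrt d/\alpha^{3/2})$ |
| This paper, fixed $d_1$ | second | no | $\alpha^{-\Theta(\sqrt\kappa)}$ |
| This paper | second | no | $2^{O(d_2)}\,\mathrm{poly}(d_1\kappa/\alpha)$ |
| This paper | second | no | $\exp(\kappa\,\mathrm{polylog}(d_1d_2\kappa/\alpha))$ |

We make three contributions.

1. **A lower bound with $\sqrt\kappa$ in the exponent.** With one primal variable and a loss quadratic in $y$, any private algorithm needs $n\varepsilon\ge\exp(\Omega(\min\{d_2,\sqrt\kappa\log(1/\alpha)\}))$.
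2. **A matching upper bound.** For fixed $d_1$, this is tight up to the constant in the exponent. The logarithm of the sample complexity thus has the same order as the worst-case iteration count of conjugate gradients on a quadratic with the inner problem's dimension and condition number.
3. **No curse of dimensionality.** For bounded $\kappa$, quasi-polynomially many records suffice in all dimensions. This fails if the cube is replaced by an arbitrary parallelepiped.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants, and matrix norms are operator norms. A scalar in a matrix expression stands for that multiple of the identity.

### 2.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ differing in one record.

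If the datasets differ in $t$ records, iterating gives *group privacy*:
$$\mathbb P(\mathcal A(S)\in E)\le e^{t\varepsilon}\big(\mathbb P(\mathcal A(S')\in E)+t\delta\big).$$
If one record changes a score $q_S(x)$ by at most 1, then sampling from a finite set with probability proportional to $e^{\varepsilon q_S(x)/2}$ is $(\varepsilon,0)$-DP (McSherry and Talwar, 2007).

### 2.2 Second Order Stationary Points for Minimax Optimization

Let $x\in\mathbb R^{d_1}$ and $\mathcal Y=[0,R]^{d_2}$, with any $R>0$. The objective $f$ is either the empirical risk $f_S=\frac1n\sum_iF(\cdot\,;\xi_i)$ or the population risk $\mathbb E F(\cdot\,;\xi)$. Its value function is $\Phi$, written $\Phi_S$ in the empirical case. We use the loss assumptions of Xu et al. (2026) with normalized constants.

**Assumption 1.** For every $\xi$, the maps $F$, $\nabla F$ and $\nabla^2F$ are 1-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$.

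**Assumption 2.** For every $\xi$, $F$ is $(1/\kappa)$-strongly concave in $y$, where $\kappa\ge1$.

**Assumption 3.** The target value function satisfies $\Phi(0)-\inf\Phi\le1$.

**Definition 2.** A point $x$ is an $\alpha$-SOSP if $\|\nabla\Phi(x)\|\le\alpha$ and $\Phi+\frac{\sqrt\alpha}2\|\cdot\|^2$ is convex near $x$.

Our results do not depend on how curvature is defined at a jump of the Hessian. The upper bounds give $\nabla^2\Phi\succeq-\alpha$ almost everywhere near the output. The lower bounds reject a point only if its gradient is large, or if $\Phi$ is smooth near it with curvature below $-\sqrt\alpha$.

Let $y(x)$ be the maximizer, and put
$$w(x)=(x,y(x)),\qquad p(x)=\nabla_yf(w(x)),\qquad \sigma_i(x)=\min\{y_i(x),R-y_i(x)\}.$$
Thus $p$ is the multiplier and $\sigma$ is the slack. For $I\subseteq[d_2]$, define a symmetric matrix $H_I(x)$ by
$$u^\top H_I(x)u=\max_{v\in\mathbb R^I}\ (u,v)^\top\nabla^2f(w(x))\,(u,v).\tag{1}$$
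This is the curvature obtained when only the dual coordinates in $I$ may respond. It increases with $I$.

## 3 Challenges

Almost everywhere, $\nabla^2\Phi(x)=H_I(x)$, where $I$ is the set of coordinates with positive slack. One record moves the maximizer by only $O(\kappa/n)$. That can still change $I$, and hence change the Hessian by a constant. Noise calibrated to the sensitivity of the Hessian therefore does not vanish as $n$ grows.

A private algorithm needs a point whose curvature survives small changes to the data, and it is not clear that one exists. Even a line in $x$-space can meet exponentially many active sets. Moreover, the SOSPs may occupy an exponentially small fraction of the space in high dimension, so regularity at a typical point is not enough.

## 4 Main Theory

**Definition 3.** A point $x$ is $(\gamma,\tau)$-*stable* if $\|\nabla\Phi(x)\|\le\gamma$ and
$$H_I(x)\succeq-\gamma\quad\text{whenever}\quad\sum_{i\notin I}\sigma_i(x)^2\le\tau^2.$$

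A stable point keeps its curvature when nearly active coordinates are frozen. For $0<\alpha\le1/2$, set
$$\Lambda=\min\Big\{d_1\sqrt\kappa\,\log\tfrac{2d_1\kappa}\alpha,\quad d_2+\log\tfrac{2d_1\kappa}\alpha,\quad \kappa\log^8\tfrac{2d_1d_2\kappa}\alpha\Big\}.$$
Let $\tau_*=e^{-C\Lambda}\le\alpha/2$, with $C$ large enough for Lemma 1 below, and let $\iota=\tau_*/(32\kappa^3)$. We say that a point has *level $j$* if it is $(\alpha/2+j\alpha/8,\ (1-j/16)\tau_*)$-stable.

**Algorithm 1: Private Selection of a Stable Point**

1. Fix an $\iota$-net $\mathcal N$ of $\{\|x\|\le21/\alpha\}$ with at most $(63/(\alpha\iota))^{d_1}$ points.
2. For $x\in\mathcal N$, let $q_S(x)$ be the least number of records one must replace so that $x$ does not have level 2 for the empirical risk. Set $q_S(x)=n$ if this is impossible.
3. Output $x\in\mathcal N$ with probability proportional to $e^{\varepsilon q_S(x)/2}$.

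We make no claim about running time.

### 4.1 Key Idea and Proof Strategy

**(i) Constraints can fold curvature.** Two dual coordinates suffice to reflect a convex function about a point. This doubles the number of oscillations of its second derivative, while strong concavity reduces their amplitude by only a factor $1-O(\kappa^{-1/2})$. After $k$ folds, the period is about $2^{-k}$ and the amplitude is $e^{-O(k/\sqrt\kappa)}$. We hide the data in the phase.

**(ii) Folding cannot be much more efficient.** Along a line, the optimality conditions combine a coordinatewise reflection with a linear contraction of norm at most $1-\kappa^{-1/2}$. The reflection increases a fractional smoothness norm of order $1+s$ by a factor $1+O(s)$. The contraction wins when $s=c/\sqrt\kappa$.

**(iii) In high dimension, resolve many coordinates at once.** We move between points where a paraboloid touches $\Phi$ from below, and track the uncertainty in the Hessian caused by nearly degenerate coordinates. If no nearby touching point reduced this uncertainty, those points would have a small covering number. A tilting argument shows that their covering number is large.

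### 4.2 SOSP with Empirical Loss

The main structural result does not involve privacy.

**Lemma 1.** Under Assumptions 1–3, there is an $(\alpha/2,\tau_*)$-stable point of norm at most $21/\alpha$.

**Theorem 1.** Algorithm 1 is $(\varepsilon,0)$-DP. If Assumptions 1–3 hold and $n\varepsilon\ge e^{C\Lambda}$, it outputs an $\alpha$-SOSP of $\Phi_S$ with probability at least $0.99$.

**Theorem 2.** Let $\kappa,d_2\ge C$, $\alpha\le\kappa^{-4}$, $\varepsilon\le1$ and $\delta\le\varepsilon/200$. Put
$$n_0=\exp\big(c\min\{d_2,\sqrt\kappa\log(1/\alpha)\}\big).$$
There is a loss with one primal and at most $d_2$ dual variables that satisfies Assumptions 1–3 for every dataset and has the following property. If $n\varepsilon\le n_0$, no $(\varepsilon,\delta)$-DP algorithm outputs an $\alpha$-SOSP of $\Phi_S$ with probability $0.95$ on every $S$.

**Corollary 1.** Fix $d_1$, take parameters as in Theorem 2, and let $d_2\ge\log(1/\alpha)$. The optimal sample size over problems with at most $d_2$ dual variables satisfies
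$$\log(n\varepsilon)=\Theta\big(\min\{d_2,\sqrt\kappa\log(1/\alpha)\}\big).$$
In particular, for unrestricted $d_2$ and $n\varepsilon$ large in terms of $\kappa$, the optimal accuracy is $(n\varepsilon)^{-\Theta(1/\sqrt\kappa)}$.

**Remark 1.** The hard instance has $\rho_\Phi=\infty$, so Theorem 2 does not contradict bounds that assume $\rho_\Phi<\infty$. It shows that the exponent $2/3$ depends on that assumption. Only $O(\log(n\varepsilon))$ dual variables are needed to lose it.

**Remark 2.** The shape of $\mathcal Y$ matters. For parallelepipeds, $n\varepsilon\ge\exp(c\alpha^{-1/8})$ is necessary for small $\alpha$, even when $\kappa$ is an absolute constant (Appendix B.4).

### 4.3 SOSP with Population Loss

Stability also protects against sampling error.

**Theorem 3.** Suppose the records are i.i.d. and the target is the population value function.

1. Under Assumptions 1–3, Algorithm 1 outputs an $\alpha$-SOSP with probability at least $0.98$ whenever $n\ge e^{C\Lambda}(1/\varepsilon+\log(2d_2))$.
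2. For the loss and parameters of Theorem 2, no $(\varepsilon,\delta)$-DP algorithm succeeds with probability $0.95$ on every distribution if $n\varepsilon\le n_0$. If $n\le n_0$, no algorithm does, even without privacy.

## 5 Conclusion

With a cube-constrained maximizer, the sample complexity of private second-order stationarity is exponential in a power of $\kappa$ and at most quasi-polynomial in the other parameters. For fixed primal dimension, that power is $1/2$. When both dimensions are large, our bounds place it between $1/2$ and $1$. Closing this gap and finding an efficient algorithm remain open.

## References

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
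- G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. NeurIPS, 2023.
- B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817, 2009.
- J. Guan, A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122, 2026.
- R. Jensen. The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. *Arch. Ration. Mech. Anal.*, 1988.
- A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.
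- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. arXiv:2506.12994, 2025.
- J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.
- P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.*, 1992.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
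- R. Zhang, M. Lei, M. Ding, Z. Xiang, J. Xu, D. Wang. Improved rates of differentially private nonconvex-strongly-concave minimax optimization. arXiv:2503.18317, 2025.

## Appendix A: Related Work

**Private stationarity.** For minimization, Arora et al. (2023) obtained the exponent $2/3$ for first-order points, and Ganesh et al. (2023) treated second-order points. Zhang et al. (2025) and Xu et al. (2026) study the corresponding minimax problems. Lowy and Liu (2025) give first-order bilevel bounds independent of the inner dimension. We know of no earlier private curvature guarantee that allows the Hessian of the value function to jump.

**SOSP with constraints or without a Lipschitz Hessian.** Guan and So (2026) compute Goldstein SOSPs, for which Hessians may be averaged over a ball of prescribed radius. Our lower bound concerns curvature at the output and does not apply to that relaxation. Kontogiannis et al. (2026) prove computational hardness for SOSPs in constrained minimization.

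**Solution paths and techniques.** Exponentially long solution paths for parametric quadratic programs are known (Gärtner et al., 2009; Mairal and Yu, 2012). Our construction also controls the condition number, the spacing of the kinks and the size of the curvature jumps. Folding by linear inequalities follows Ben-Tal and Nemirovski (2001).

Bourdaud and Meyer (1991) and Oswald (1992) proved that $z\mapsto|z|$ preserves smoothness slightly above order one. Lemma 5 is a version with constant close to 1. Lemma 6 combines it with the Peaceman–Rachford splitting (Lions and Mercier, 1979), in the spirit of Meyers (1963). Lemma 4 adapts the contact-set argument of Alexandrov and Jensen (1988), and Lemma 7 uses the classical perceptron argument. The score in Algorithm 1 is a distance to instability, as in Dwork and Lei (2009).

## Appendix B: Proof

From now on, write $d=d_1$, $m=d_2$ and $\zeta=\alpha/10$.

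### B.1 Basic Estimates

Strong concavity has a standard consequence: if $\nabla_yf$ changes by $e$ at the maximizer, the maximizer moves by at most $\kappa\|e\|$. Hence $y$ is $\kappa$-Lipschitz, while $w$, $p$ and $\nabla\Phi=\nabla_xf\circ w$ are $2\kappa$-Lipschitz. Since $p(x)$ is normal to the cube at $y(x)$,
$$\sigma_i(x)p_i(x)=0,\qquad \big(y_i(x)-y_i(x')\big)\big(p_i(x)-p_i(x')\big)\ge0.\tag2$$
The maximizer in (1) has norm at most $\kappa\|u\|$. Therefore two admissible Hessians at distance $e$ give matrices $H_I$ at distance at most $2\kappa^2e$.

**Lemma 2.** Suppose $y$ is differentiable at $x$, and let $I(x)=\{i:\sigma_i(x)>0\}$. Then $\nabla^2\Phi(x)=H_{I(x)}(x)$, and for every $I$,
$$H_I(x)\succeq\nabla^2\Phi(x)-\sum_{i\notin I}\|\nabla y_i(x)\|^2.$$

*Proof.* For $i\notin I(x)$, the function $y_i$ has an extremum at $x$, so $\nabla y_i(x)=0$. For $i\in I(x)$, $p_i$ vanishes near $x$. Differentiating this identity shows that $v=Dy(x)u$ is the maximizer in (1) for $I(x)$. The first claim follows by differentiating $\nabla_xf\circ w$.

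Setting the coordinates of $v$ outside $I$ to zero is a change within $\mathbb R^{I(x)}$. It has no first-order effect on the quadratic in (1), so it lowers the value by at most $\sum_{i\notin I}v_i^2$. ∎

**Lemma 3.** Let $f,\tilde f$ satisfy Assumptions 1–2, and let $\|x-\tilde x\|\le\iota$. Suppose their gradients and their Hessians at $w(x)$ differ by at most $\iota$. If $x$ has level $j\le3$ for $f$, then $\tilde x$ has level $j+1$ for $\tilde f$. The same implication holds from $(\tilde x,\tilde f)$ to $(x,f)$.

*Proof.* The maximizers differ by at most $2\kappa\iota\le\tau_*/16$, and so do the slack vectors. The gradients and Hessians at $w(x)$ and $\tilde w(\tilde x)$ differ by at most $4\kappa\iota$. Thus each $H_I$ changes by at most $8\kappa^3\iota\le\alpha/8$. ∎

Call $x$ a *$\gamma$-contact point* if $\|\nabla\Phi(x)\|\le\gamma$ and
$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle-\tfrac\gamma2\|x'-x\|^2\quad\text{for all }x'.$$
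Let $x_0$ minimize $\Phi+\frac{\zeta^2}4\|\cdot\|^2$. By Assumption 3, $\|x_0\|\le2/\zeta$, and so $x_0$ is a $\zeta$-contact point.

**Lemma 4.** Let $\bar x$ be a $\gamma$-contact point, let $\gamma+\nu\le1$, and let $0<r\le\nu/(2\kappa)$. There is a compact set $A$ of $(\gamma+\nu)$-contact points within distance $r$ of $\bar x$ with two properties.

1. $\mathrm{vol}(A)\ge(\nu r/(6\kappa d))^d$.
2. Suppose $N$ sets cover $A$ up to a null set, and each has a rank-$k$ orthogonal projection of diameter at most $s$. Then $N\ge(\nu r/(6\kappa ds))^k$.

*Proof.* The function
$$\Gamma(x)=\Phi(x)-\langle\nabla\Phi(\bar x),x\rangle+\tfrac{\gamma+\nu}2\|x-\bar x\|^2$$
is $3\kappa$-smooth and satisfies $\Gamma(x)\ge\Gamma(\bar x)+\frac\nu2\|x-\bar x\|^2$. Put $t=\nu r/2$. Let $A$ consist of the global minimizers of $\Gamma-\langle b,\cdot\rangle$ over all $\|b\|\le t$. These points lie within $r$ of $\bar x$ and are $(\gamma+\nu)$-contact points.

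The map $\nabla\Gamma$ sends $A$ onto the ball of radius $t$. The unit-ball volumes $v_j$ satisfy $v_{j-1}/v_j\le j/2$, which gives the first property.

Take $x,x'\in A$, with tilts $b=\nabla\Gamma(x)$ and $b'=\nabla\Gamma(x')$. A gradient step from $x'$ shows that
$$\Gamma(x)-\langle b,x\rangle\le\Gamma(x')-\langle b,x'\rangle-\|b-b'\|^2/(6\kappa).$$
Adding the symmetric inequality gives $\langle b-b',x-x'\rangle\ge\|b-b'\|^2/(3\kappa)$.

Let $Z$ be a covering set, which we may take closed, and let $E$ be its $k$-dimensional subspace. By the last inequality, each slice of $\nabla\Gamma(A\cap Z)$ parallel to $E$ has diameter at most $3\kappa s$. This image therefore has volume at most $(3\kappa s)^kv_{d-k}t^{d-k}$. Lipschitz maps preserve null sets, so $N(3\kappa s)^kv_{d-k}t^{d-k}\ge v_dt^d$. ∎

### B.2 Proof of Lemma 1

We treat the three terms in $\Lambda$ separately. Decreasing $\tau$ preserves stability, and all points constructed lie within distance 1 of $x_0$.

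#### The first term: few primal variables

Apply Lemma 4 at $x_0$ with $\nu=\zeta$ and $r=\zeta/(2\kappa)$. The set $A$ lies in a unit cube and has volume at least $v=(\zeta^2/(12\kappa^2d))^d$. Define, almost everywhere,
$$e_h(x)=\frac1h\sum_{j=1}^d\sum_\pm\big\|y(x\pm he_j)-y(x)\mp h\,\partial_jy(x)\big\|.$$
By Lemma 6 and Fubini's theorem, the integral of $e_h$ over the cube is at most $Cd\kappa^3h^{c/\sqrt\kappa}$. Choose $h$ to make this less than $\zeta v$. This is possible with $\log(1/h)\le Cd\sqrt\kappa\log(2d\kappa/\alpha)$. Then $y$ is differentiable at some $x\in A$ with $e_h(x)\le\zeta$.

Both $y(x+he_j)$ and $y(x-he_j)$ are feasible. Hence $h|\partial_jy_i(x)|$ is at most $\sigma_i(x)$ plus the absolute $i$-th coordinates of the two remainders. Put $\tau=\zeta h/d$. If $\sum_{i\notin I}\sigma_i(x)^2\le\tau^2$, then
$$\Big(\sum_{i\notin I}\|\nabla y_i(x)\|^2\Big)^{1/2}\le d\tau/h+\zeta=2\zeta.$$
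Contact gives $\nabla^2\Phi(x)\succeq-2\zeta$. By Lemma 2, $x$ is $(\alpha/2,\tau)$-stable.

#### The second term: few dual variables

Apply Lemma 4 at $x_0$ with $\nu=\zeta$ and $r=\zeta^2/(300\kappa^4dm^23^m)$. Put $\tau=r^2$. Call a point $x\in A$ at which $y$ is differentiable *bad* if some $i$ has $\sigma_i(x)\le\tau$ and $\|\nabla y_i(x)\|>\zeta/m$.

Classify the bad points by this index $i$, the endpoint of $[0,R]$ nearest to $y_i(x)$, and the face of the cube whose relative interior contains $y(x)$. There are at most $2m3^m$ classes.

For $x,x'$ in one class, the active coordinates agree and the multipliers of the free coordinates vanish. Taylor expansion of those multipliers gives
$$\|y(x')-y(x)-Dy(x)(x'-x)\|\le8\kappa^3r^2.$$
Also $|y_i(x')-y_i(x)|\le\tau$. Each class therefore lies in a slab of width $s=18\kappa^3r^2m/\zeta$.

Since $\zeta r/(6\kappa ds)>2m3^m$, Lemma 4 with $k=1$ supplies a differentiability point in $A$ that is not bad. By Lemma 2, it is $(\alpha/2,\tau)$-stable.

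#### The third term: arbitrary dimensions

**Parameters.** Let $P=C_1dm\kappa/\alpha$, $L=\log P$ and $T=\lceil C_2\kappa L^6\rceil$. Put $\nu=\zeta/T$. We choose $C_2$ large and then $C_1$ large, so that $\nu\ge P^{-2}$. Define
$$i_*=\lceil\log_2d\rceil,\qquad\lambda_i=\zeta P^{-10i},\qquad\varrho=P^{-10}\lambda_{i_*+1},\qquad\tau_j=\varrho^{j+1}.$$
Then $\log(1/\varrho)\le CL^2$ and $\log(1/\tau_T)\le C\kappa L^8$.

In round $j$, we apply Lemma 4 at $x_j$ with radius $r=\tau_j/(4\kappa)$ and choose $x_{j+1}\in A$. For $T$ rounds, all these points are $2\zeta$-contact points with $\|w(x)-w(x_0)\|\le\varrho$.

**The uncertainty matrix.** Let $K=-\nabla^2_{yy}f(w(x_0))$ and $B=K^{-1/2}\nabla^2_{yx}f(w(x_0))$. Define
$$\mathcal P(x,\tau)=\{K^{1/2}e_i:\sigma_i(x)>\tau\}\ \cup\ \{(\kappa K)^{-1/2}e_i:|p_i(x)|>\tau\}.$$
We regard this as a subfamily of $2m$ indexed vectors. Let $\Pi(x,\tau)$ be the projection onto its orthogonal complement, and put
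$$G(x,\tau)=B^\top\Pi(x,\tau)B.$$
Then $\|G\|\le\kappa$. By (2), the two parts of $\mathcal P$ span orthogonal subspaces. As $K\preceq1$ and $(\kappa K)^{-1}\preceq1$,
$$\sum_{v\in\mathcal P(x,\tau)}vv^\top\preceq1-\Pi(x,\tau).\tag3$$

Let $I$ and $I'$ be the index sets of the two parts of $\mathcal P(x_j,\tau_j)$. Completing the square in (1) gives
$$H_{[m]\setminus I'}(x_0)-H_I(x_0)=G(x_j,\tau_j).$$
We stop when this matrix has norm less than $\zeta$. Near $x_j$, the coordinates in $I'$ remain active, so then $\nabla^2\Phi\preceq H_I(x_0)+\frac32\zeta$ almost everywhere near $x_j$. Contact forces $H_I(x_0)\succeq-\frac72\zeta$, and hence $H_I(x_j)\succeq-4\zeta$. Every index set allowed by Definition 3 contains $I$, so $x_j$ is $(\alpha/2,\tau_j)$-stable. It remains to show that we stop within $T$ rounds.

**One round.** At most one round has $\tau_{j+1}<R\le\tau_j$. In that round, we keep $x_{j+1}=x_j$. Consider any other round, and abbreviate
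$$\Pi=\Pi(x_j,\tau_j),\quad G=G(x_j,\tau_j),\quad\tau'=\tau_{j+1},\quad b_v=B^\top\Pi v.$$
For $x\in A$, the Lipschitz bounds give $\mathcal P(x,\tau')\supseteq\mathcal P(x_j,\tau_j)$. Together with (3), this yields
$$G-G(x,\tau')=B^\top\Pi\big(1-\Pi(x,\tau')\big)\Pi B\succeq\sum_{v\in\mathcal P(x,\tau')}b_vb_v^\top.\tag4$$

Take $x,x'\in A$. Write $\Delta$ for differences between these points, and let $\mathcal Q=\mathcal P(x,\tau')\cup\mathcal P(x',\tau')$. The vector
$$\beta=\Pi\big(K^{1/2}\Delta y+K^{-1/2}\Delta p\big)$$
satisfies $\|\beta-\Pi B\Delta x\|\le4\kappa^{3/2}\varrho r$, by Taylor expansion of $p$.

Applying $\Pi$ subtracts a combination of vectors in $\mathcal P(x_j,\tau_j)$. Thus $\beta=K^{1/2}a+K^{-1/2}a'$, where $a=\Delta y$ outside $I$ and $a'=\Delta p$ outside $I'$. We have $\Delta p=0$ on $I$ and $\Delta y=0$ on $I'$, so (2) gives $\langle a,a'\rangle\ge0$. Consequently,
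$$\|a\|^2+\kappa\|a'\|^2\le\kappa\|\beta\|^2.$$
So $\beta$ is a combination of the $2m$ vectors whose coefficient vector has norm at most $\sqrt\kappa\|\beta\|$.

Each vector outside $\mathcal Q$ has a coefficient of size at most $2\sqrt\kappa\tau'$. For multipliers this is immediate. For slacks, either $R\le\tau'$, or $R>\tau_j$ and the bound $|\Delta y_i|\le\tau_j/2$ puts both values near the same endpoint. Taking the inner product of the expansion with $\beta$ gives
$$\|\beta\|\le\sqrt\kappa\Big(\sum_{v\in\mathcal Q}\langle v,\beta\rangle^2\Big)^{1/2}+4m\sqrt\kappa\,\tau'.$$
Replace $\beta$ by $\Pi B\Delta x$, using $\sum_vvv^\top\preceq2$ and $\tau'=4\kappa\varrho r$. We obtain
$$(\Delta x^\top G\Delta x)^{1/2}\le\sqrt\kappa\Big(\sum_{v\in\mathcal Q}\langle b_v,\Delta x\rangle^2\Big)^{1/2}+P^2\varrho r.\tag5$$

**Some contact point makes progress.** Let $k_i$ count the eigenvalues of $G$ that are at least $\lambda_i$. We have $k_0\ge1$, since we have not stopped. Choose $i\le i_*$ with $k_{i+1}\le2k_i$. Put $k=k_i$, $\lambda=d\lambda_{i+1}$ and
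$$\omega=\max_{x\in A}\sum_{v\in\mathcal P(x,\tau')}b_v^\top(G+\lambda)^{-1}b_v.$$
Use the Euclidean norm $\|u\|_*^2=u^\top(G+\lambda)u$. For $b_v\ne0$, let $\phi_v$ be the functional $\langle b_v,\cdot\rangle$ scaled to have dual norm 1. Since $\|\Delta x\|\le2r$ and $P^2\varrho\le\sqrt\lambda$, (5) implies
$$\|\Delta x\|_*\le\sqrt{8\kappa\omega}\,\max_v|\phi_v(\Delta x)|\qquad\text{whenever }\|\Delta x\|_*\ge s:=6\sqrt\lambda\,r.$$

The $*$-diameter of $A$ is at most $e^{CL^2}s$. By Lemma 7, $A$ is covered by at most $\exp(C\kappa\omega L^3)$ sets of $*$-diameter at most $s$. The projection of each onto the top $k$ eigenvectors of $G$ has ordinary diameter at most $6r\sqrt d\,P^{-5}$. By Lemma 4, at least $P^k$ such sets are needed. Therefore
$$\omega\ge\frac{ck}{\kappa L^2}.\tag6$$
Choose $x_{j+1}$ to attain $\omega$.

**Counting rounds.** Consider the potentials $\Xi_i=\log\det(1+G/(d\lambda_{i+1}))$ for $0\le i\le i_*$. None increases from one round to the next. Until we stop, each lies between $1$ and $CdL^2$.

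For the index chosen above, $\Xi_i\le2k\log(1+\kappa/\lambda)+1\le CkL^2$. By (4) and concavity of $\log\det$, this potential decreases by at least $\omega$. By (6), it shrinks by a factor $1-c/(\kappa L^4)$.

Each index can therefore be chosen at most $C\kappa L^5$ times. There are $O(L)$ indices, so we stop within $T$ rounds if $C_2$ is large enough. This proves Lemma 1. ∎

### B.3 Proof of the Upper Bounds

**Privacy proof.** The score is a truncated Hamming distance to a fixed set of datasets, so it has sensitivity at most 1.

**Empirical loss.** By Lemmas 1 and 3, some $\bar x\in\mathcal N$ has level 1 for $f_S$. Replacing a record changes the gradient and Hessian of $f_S$ by at most $2/n$. Lemma 3 then gives $q_S(\bar x)\ge n\iota/2$.

The probability of an output with score zero is thus at most $|\mathcal N|e^{-\varepsilon n\iota/4}\le0.01$. Any other output has level 2. By Lemmas 2 and 3, its gradient has norm at most $\alpha$, and $\nabla^2\Phi_S\succeq-\alpha$ almost everywhere within distance $\iota$ of it. Since $\nabla\Phi_S$ is Lipschitz, $\Phi_S+\frac\alpha2\|\cdot\|^2$ is convex on that ball. This proves Theorem 1.

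**Population loss.** We use the matrix Hoeffding inequality (Tropp, 2012). The mean of $n$ independent, centered, symmetric $D\times D$ matrices of norm at most 2 has norm exceeding $\iota$ with probability at most $2De^{-n\iota^2/32}$. It applies to vectors by symmetric dilation.

Let $x^*$ be the population point from Lemma 1. With probability $0.99$, the empirical and population gradients and Hessians differ by at most $\iota$ at the population points $w(x)$, for all $x\in\mathcal N\cup\{x^*\}$. On this event, Lemma 3 gives a net point of level 1 for $f_S$.

As above, the output then has level 2 for $f_S$ with probability $0.99$. It has level 3 for $f$, and every point within $\iota$ of it has level 4. This proves Theorem 3(1). ∎

### B.4 Proof of the Lower Bounds

**The folding program.** Let $0<\eta\le1/100$, and let $k$ be a large integer. Use variables $|s_j|\le t_j$ for $0\le j\le k$. In the orthonormal coordinates $y_j^\pm=(t_j\pm s_j)/\sqrt2$, this is the nonnegative orthant. Define
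$$Q(y)=\frac{s_0^2+(t_0-a_0)^2}2+\sum_{j=1}^k\Big[\frac\eta2s_j^2+\frac{(t_j-a_j-s_{j-1})^2}{2\eta}+c_jt_j\Big],$$
with $a_j,c_j$ chosen below. In the variables $(s,t)$, the Hessian has two scalar blocks, $1$ and $\eta$. Its other blocks are $2\times2$, with determinant at least 1 and trace at most $3/\eta$. Hence
$$\eta/3\preceq\nabla^2Q\preceq3/\eta.\tag7$$

Let $\psi_j(s)$ be the minimum of the terms with index at most $j$, subject to $s_j=s$. We show by induction that $\psi_j$ is even, convex and $C^1$, and that an interval $[-A_j,A_j]$ splits into $2^j$ blocks with the same symmetric pattern of curvature. In each block, $\psi_j''$ takes two values $\lambda_j^-<\lambda_j^+$.

Initially, $\psi_0(s)=\frac12s^2+\frac12(|s|-a_0)_+^2$. Take $A_0=2a_0$. The curvatures are $1$ and $2$, each on half of the block.

For the inductive step, let
$$M(u)=\min_s\Big\{\psi_{j-1}(s)+\frac{(u-s)^2}{2\eta}\Big\}.$$
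Under $u=s+\eta\psi_{j-1}'(s)$, we have $M'(u)=\psi'_{j-1}(s)$. A piece of curvature $\lambda$ is thus stretched by $1+\eta\lambda$ and acquires curvature $\lambda/(1+\eta\lambda)$.

Set $a_j=A_{j-1}+\eta\psi'_{j-1}(A_{j-1})$ and $c_j=M'(a_j)$. The convex function $t\mapsto M(t-a_j)+c_jt$ has derivative zero at $t=0$. Its minimum over $t\ge|s|$ is therefore attained at $|s|$, and
$$\psi_j(s)=\tfrac\eta2s^2+M(|s|-a_j)+c_j|s|.$$
This completes the induction, with
$$A_j=2a_j,\qquad\lambda_j^\pm=\eta+\frac{\lambda_{j-1}^\pm}{1+\eta\lambda_{j-1}^\pm}.$$
The recursion preserves $[1,2]$ and gives $\lambda_k^+-\lambda_k^-\ge(1+2\eta)^{-2k}$. The length with curvature $\lambda_k^+$, divided by the length with curvature $\lambda_k^-$, lies in $[1,(1+\eta)^k]$.

All lengths scale with $a_0$. Choose it so that $\psi_k'(A_k)=2$. Then all $A_j,a_j,c_j$ are at most 2. Put
$$\Psi(u)=\max_y\{us_k-Q(y)\}=\psi_k^*(u).$$
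For $|u|\le2$, the maximizer has $|s_j|\le t_j\le A_j$ for every $j$. Restricting $y$ to $[0,3]^{2k+2}$ therefore leaves $\Psi$ unchanged on $[-2,2]$.

On this interval, $\Psi''$ has period $b=2^{2-k}$. It equals $1/\lambda_k^+$ on at least half of each period, and $1/\lambda_k^-$ on a fraction at least $\frac13e^{-\eta k}$. Write its mean as $1/\lambda_k^++2g$, and put $h=1/\lambda_k^++g$. Then
$$g\ge e^{-5\eta k}/24,\qquad|\Psi'(u)-(h+g)u|\le b.\tag8$$
For large $k$, we have $2b\le g/8$.

**The loss.** Fix a smooth, odd, nondecreasing function $\phi$ that equals $x$ on $[-\frac12,\frac12]$ and $1$ on $[2,\infty)$. Fix a smooth, even, convex function $W$ that vanishes on $[-\frac14,\frac14]$ and has $W'=1$ on $[\frac12,\infty)$. For $\xi\in[0,1]$, let
$$E(x,y;\xi)=(\phi(x)-\xi)s_k-Q(y)-\tfrac h2\phi(x)^2+W(x),$$
$$F(x,y;\xi)=\frac{c_0\eta}k\,E(x,\sqrt k\,y;\xi),\qquad\mathcal Y=[0,3/\sqrt k]^{2k+2}.$$
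On $[0,3]^{2k+2}$ we have $\|\nabla Q\|\le C\sqrt k/\eta$. With (7), this gives Assumptions 1 and 3 for a small absolute constant $c_0$. Assumption 2 holds with $\eta=\sqrt{3/(c_0\kappa)}$. Choose
$$k=\min\Big\{\lfloor d_2/2\rfloor-1,\ \Big\lfloor\frac{\log(1/\alpha)}{48\eta}\Big\rfloor\Big\}.$$
Using $1/k\ge\eta e^{-\eta k}$, $\alpha\le\kappa^{-4}$ and $\kappa\ge C$, we get
$$\frac{c_0\eta g}{8k}\ge\frac{\alpha^{1/8}}{64\kappa}>\sqrt\alpha.\tag9$$

If the data have mean $\theta$, the value function is
$$\Phi_\theta(x)=\frac{c_0\eta}k\Big[\Psi(\phi(x)-\theta)-\tfrac h2\phi(x)^2+W(x)\Big].$$
Let $\theta\in[0,b]$. By (8), $\Psi'(\phi(x)-\theta)-h\phi(x)$ is within $g/8$ of $g\phi(x)$. Hence the bracket has derivative of size at least $g/8$ whenever $|x|\ge1/4$.

For $|x|<1/4$, the bracket has second derivative $-g$ whenever $x-\theta$ lies inside a low-curvature piece of $\Psi$. By (9), we conclude:

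> $(\ast)$ Each $x\in\mathbb R$ fails to be an $\alpha$-SOSP of $\Phi_\theta$ for at least half of the $\theta\in[0,b]$.

**Empirical loss.** Choose $c$ so that $n_0\le2^{k-4}=1/(4b)$. Suppose $n\varepsilon\le n_0$, and let $S_0$ be the all-zero dataset. Every $\theta\in[0,b]$ is the mean of a dataset within $\lceil nb\rceil\le2/\varepsilon$ replacements of $S_0$.

If the algorithm always succeeds with probability $0.95$, group privacy gives
$$\mathbb P\big(\mathcal A(S_0)\text{ fails for }\Phi_\theta\big)\le e^2(0.05+0.01)<\tfrac12.$$
Averaging over $\theta$ contradicts $(\ast)$. This proves Theorem 2.

**Population loss.** Draw the records from $\mathrm{Bernoulli}(\theta)$. If $n\varepsilon\le n_0$, Markov's inequality shows that at most $1/\varepsilon$ records are nonzero with probability at least $3/4$. Group privacy and $(\ast)$ would then give $\frac34\cdot\frac12\le e(0.05+0.005)$, which is false.

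If $n\le n_0$, the sample equals $S_0$ with probability at least $3/4$. By $(\ast)$, any algorithm has average failure probability at least $3/8$. This proves Theorem 3(2).

**Parallelepipeds.** For Remark 2, take $\eta=1/k$ and use the loss
$$c_0k^{-4}E\big(x,\ k^2(\nabla^2Q)^{-1/2}y;\ \xi\big)$$
on the preimage of $[0,3]^{2k+2}$. Its dual Hessian is $-c_0$ times the identity, and the same derivative bounds give Assumptions 1 and 3. Since $g\ge e^{-5}/24$, statement $(\ast)$ holds with $k=\lfloor c\alpha^{-1/8}\rfloor$. The privacy argument is unchanged. ∎

## Appendix C: Auxiliary Lemmas

Divide $[0,1]$ into $32^j$ equal closed intervals, called generation $j$. Let $\mathsf E_j$ denote averaging over these intervals. For a Lipschitz curve $z$, put $V_j(z)=\|z'-\mathsf E_jz'\|_{L^2}^2$. Given an integer $J\ge0$ and $1<\lambda\le2$, define
$$\pi_j=\lambda^{-|j-J|},\qquad\mathcal E(z)=\sum_{j\ge0}\pi_jV_j(z)<\infty.$$

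**Lemma 5.** There is an absolute constant $C_0\ge1$ such that the reflection $\tilde z=2\,\mathrm{proj}_{\mathcal Y}(z)-z$ satisfies
$$\mathcal E(\tilde z)\le\big(1+C_0(\lambda-1)\big)\mathcal E(z)+C_0\pi_0\|z'\|_{L^2}^2.$$

*Proof.* Both sides add over coordinates, so let $z$ be scalar. For an interval $U$, let $a_U$ be the slope of the chord of $z$, and let $\omega_U$ be the largest deviation of $z$ from that chord.

We have $|\tilde z'|=|z'|$ almost everywhere. On an interval where $z$ avoids $0$ and $R$, $\tilde z$ equals $\pm z$ plus a constant. Therefore
$$V_j(\tilde z)-V_j(z)=\|\mathsf E_jz'\|_{L^2}^2-\|\mathsf E_j\tilde z'\|_{L^2}^2\le\delta_j(0)+\delta_j(R),\tag{10}$$
where $\delta_j(u)$ is the sum of $|U|a_U^2$ over the generation-$j$ intervals on which $z$ attains $u$.

Fix $u$ and one such interval $U$. Each child $U'$ satisfies $|a_{U'}|\le|a_U|+64\omega_U/|U|$. There are two cases.

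- If $64\omega_U<|a_U||U|$, then $U\cap\{z=u\}$ has diameter less than $|U|/32$ and meets at most two children. They contribute at most $\frac14|U|a_U^2$.
- Otherwise, all children together contribute at most $C\omega_U^2/|U|$.

Let $\Omega_j=\sum_U\omega_U^2/|U|$, summed over generation $j$. We have shown that $\delta_{j+1}\le\frac14\delta_j+C\Omega_j$. Since $\pi_{j+1}\le2\pi_j$ and $\delta_j\le\|z'\|_{L^2}^2$, it follows that
$$\sum_j\pi_j\delta_j\le2\pi_0\|z'\|_{L^2}^2+C\sum_j\pi_j\Omega_j.\tag{11}$$

Put $D_i=(\mathsf E_{i+1}-\mathsf E_i)z'$. On $U$, the deviation from the chord is the sum of the primitives of $D_i$ over $i\ge j$. The primitive of $D_i$ vanishes at every generation-$i$ endpoint. Hence
$$\omega_U/\sqrt{|U|}\le\sum_{i\ge j}32^{-(i-j)/2}\|D_i\|_{L^2(U)}.$$
Cauchy–Schwarz gives $\Omega_j\le2\sum_{i\ge j}32^{-(i-j)/2}\|D_i\|_{L^2}^2$. Now use $\pi_j\le2^{i-j}\pi_i$ and $\|D_i\|_{L^2}^2=V_i-V_{i+1}$, and sum by parts:
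$$\sum_j\pi_j\Omega_j\le4\sum_i\pi_i(V_i-V_{i+1})\le4\pi_0V_0+4(\lambda-1)\mathcal E(z).$$
Combining this with (10) and (11) proves the lemma. ∎

**Lemma 6.** Let $y(t)$ be the maximizer along a unit-speed line in $\mathbb R^d$. For $0<h\le1$,
$$\int_0^1\|y'(t+h)-y'(t)\|\,dt\le C\kappa^3h^{c/\sqrt\kappa}.$$

*Proof.* Put $z=y+\sqrt\kappa\,p$. Then $y=\mathrm{proj}_{\mathcal Y}(z)$, $\tilde z=y-\sqrt\kappa\,p$ and $\|z'\|\le3\kappa^{3/2}$.

On a generation-$j$ interval, freeze $\nabla^2f$ at the left endpoint. This gives
$$p'=b-Ky'+e,\qquad\kappa^{-1}\preceq K\preceq1,\qquad\|e\|\le4\kappa^2\,32^{-j},$$
with $b$ and $K$ constant on the interval. The matrix $T=(1-\sqrt\kappa K)(1+\sqrt\kappa K)^{-1}$ has norm at most $q=1-\kappa^{-1/2}$, and
$$z'=T\tilde z'+\sqrt\kappa\,(1+T)(b+e).$$
Thus $V_j(z)^{1/2}\le qV_j(\tilde z)^{1/2}+8\kappa^{5/2}32^{-j}$. Square using $(qa+a')^2\le qa^2+a'^2/(1-q)$, and sum with weights $\pi_j$:
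$$\mathcal E(z)\le q\,\mathcal E(\tilde z)+C\kappa^{11/2}\pi_0.$$

Take $\lambda=1+1/(2C_0\sqrt\kappa)$ and substitute Lemma 5. The coefficient of $\mathcal E(z)$ on the right is at most $1-1/(2\sqrt\kappa)$. Hence both $\mathcal E(z)$ and $\mathcal E(\tilde z)$ are at most $C\kappa^6\lambda^{-J}$. Since $y=(z+\tilde z)/2$ and $\pi_J=1$, we get $V_J(y)\le C\kappa^6\lambda^{-J}$.

Choose $J$ with $32^J\le h^{-1/2}<32^{J+1}$. The $t$ for which $t$ and $t+h$ share a generation-$J$ interval contribute at most $2V_J(y)^{1/2}$ to the integral. The remaining $t$ have measure at most $\sqrt h$ and contribute at most $2\kappa\sqrt h$. ∎

**Lemma 7.** Let $Z$ be a subset of a Euclidean space with diameter at most $D$, and let $\phi_1,\dots,\phi_M$ be unit vectors. Let $0<s\le D$, and suppose that
$$\|z-z'\|\le\sqrt q\,\max_i|\langle\phi_i,z-z'\rangle|$$
for all $z,z'\in Z$ at distance at least $s$. Then $Z$ is covered by at most $(2M+1)^{16q\lceil\log_2(D/s)\rceil}$ sets of diameter at most $s$.

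*Proof.* The case $q=0$ is immediate. Otherwise, fix $z_0\in Z$ and put $a=D/(4\sqrt q)$. Given $z\in Z$, start at $u=z_0$. While some $|\langle\phi_i,z-u\rangle|$ exceeds $a$, move $u$ by $\pm a\phi_i$ toward $z$.

Each move lowers $\|z-u\|^2$ by more than $a^2$. So there are fewer than $16q$ moves and at most $(2M+1)^{16q}$ possible endpoints. Two points with the same endpoint have all inner products $|\langle\phi_i,z-z'\rangle|\le2a$, and so lie at distance at most $\max\{s,D/2\}$. Apply the same argument within each class, for $\lceil\log_2(D/s)\rceil$ rounds in total. ∎
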